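# Constant-Factor Approximation Algorithms for the Clustered Traveling Salesman Problem in Asymmetric Metrics

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider a complete directed graph $G=(V,E)$ on $n$ vertices, whose arc lengths $l(u,v)\ge 0$ obey the triangle inequality but need not be symmetric. We are also given nonempty proper subsets $V_1,\ldots,V_k$ of $V$, called *clusters*, which may overlap and may be nested to any depth. The *asymmetric clustered traveling salesman problem* (ACTSP) asks for a shortest Hamiltonian cycle on which every cluster forms one unbroken stretch. As in the work of Guttmann-Beck, Hassin, Khuller and Raghavachari [11], a cluster may come with its starting and ending vertices, with its two end vertices in no particular order, with its starting vertex alone, or with none of these. We allow all four kinds in one instance, and call a feasible solution a *clustered tour*.

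For symmetric lengths and a constant number of disjoint clusters, any approximation ratio for the traveling salesman path problem carries over to the clustered problem [11]. We ask how much of this survives when all three hypotheses are dropped. The *asymmetric traveling salesman path problem* (ATSPP) has a constant approximation ratio [6, 16, 17]. However, applying such an algorithm level by level to nested clusters gives a bound that deteriorates with the depth.

The closest earlier results are the following. For symmetric lengths and disjoint clusters, [11] gives ratios of at most $2.75$ for the four variants, and improvements appear in [1, 14]. For symmetric lengths and overlapping clusters, there is a 4-approximation for the path version [12]. The problem without specified ends can be solved exactly if the PQ-tree of the clusters has bounded degree [5]. The mixed and windy rural postman problem, which contains ACTSP with disjoint clusters of at most two vertices, can be approximated within 3 plus the ratio for asymmetric TSP [2]. We know of no earlier constant ratio for asymmetric lengths and arbitrarily nested clusters.

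In this paper we turn any $\alpha$-approximation algorithm for ATSPP into an algorithm for ACTSP with ratio
$$\alpha+2h+4+\max\Big\{1,\frac{\alpha-1}{2^h}\Big\},$$
where $h\ge1$ is any fixed integer. The bound does not depend on the number of clusters, their depth, or the way they overlap. With the value $\alpha=15$ of Vygen [17] we obtain a **26.5-approximation algorithm for arbitrary clusters**. For disjoint clusters we obtain a **19-approximation algorithm**. Conversely, any constant ratio $\rho$ for ACTSP, even for disjoint clusters with unspecified ends, gives the ratio $\rho+\varepsilon$ for ATSPP. Thus clusters raise the best ratio attainable for ATSPP by at most $11.5$, and disjoint clusters by at most $4$.

Our starting point is the bound $2\,OPT-l(s,t)$ that [11] proves for an $s$–$t$ path. It controls the *excess* of the path over the direct connection, and excess is additive over the levels of a hierarchy. We link the subclusters of a cluster so that the excess accumulated inside them is inherited with coefficient exactly one. Not knowing the end vertices of the subclusters costs an error term, and we arrange for these terms to telescope.

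Several tools are borrowed. Excess was studied by Blum et al. [3], and the reweighting in Section 2.1 is the regret metric of Friggstad and Swamy [10]. Covering by cycles and then connecting them is the approach of [2, 7]. Repeated cycle covers are due to Frieze, Galbiati and Maffioli [8] (see [9] for paths), and our merging step adapts a lemma of Feige and Singh [6].

**Outline of the paper:** Section 2 fixes the notation and describes the clustered tours by a tree. Section 3 solves the linking problem that arises at one node of this tree. Section 4 treats arbitrary clusters, and Section 5 treats disjoint clusters. Section 6 gives the converse reduction.

## 2 Preliminaries

A *cycle cover* of a digraph is a set of vertex-disjoint directed cycles, each with at least two vertices, that contains all the vertices. One of minimum weight can be found in polynomial time by solving an assignment problem.

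We put $l(v,v)=0$ and use the following conventions:

- $OPT$ stands for a fixed optimal clustered tour and also for its length.
- A *walk* $W$ is a nonempty sequence of vertices, and $l(W)$ is its length. Deleting inner vertices (*shortcutting*) does not increase the length.
- The *excess* of a walk $W$ from $a$ to $b$ is $ex(W)=l(W)-l(a,b)\ge0$.

### 2.1 The asymmetric traveling salesman path problem

In ATSPP we are given $G$, $l$ and two vertices $s\neq t$, and we seek a shortest Hamiltonian path from $s$ to $t$.

**Theorem 2.1 (Vygen [17, Section 5.2])** *There is a polynomial-time 15-approximation algorithm for ATSPP.*

See [13, 15] for subsequent work on this problem. From now on, $\mathcal A$ denotes a polynomial-time $\alpha$-approximation algorithm for ATSPP, where $\alpha\ge1$ is a constant. By making copies of vertices at distance zero from each other, we can apply $\mathcal A$ also when $s=t$ or when some of the points to be visited coincide.

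The *weights reduced at* a vertex $y$ are
$$c(p,q)=l(y,p)+l(p,q)-l(y,q).$$

**Lemma 2.2** *The weights $c$ are nonnegative and satisfy the triangle inequality. Every walk has the same excess under $c$ as under $l$. If $W$ starts at $y$, then $c(W)=ex(W)$.*

**Proof:** Nonnegativity is the triangle inequality for $l$. The other claims follow from the identity $c(W)=l(W)+l(y,a)-l(y,b)$, valid for every walk $W$ from $a$ to $b$. ■

Consequently, running $\mathcal A$ with the weights reduced at $s$ gives a Hamiltonian $s$–$t$ path whose excess is at most $\alpha$ times the minimum.

### 2.2 Order trees

An *order tree* is a rooted tree in which every internal node has a list of at least two children and is of one of three types:

- the children of a *free* node may be arranged in any order;
- the children of a *reversible* node must appear in the listed order or its reverse;
- the children of a *fixed* node must appear in the listed order.

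We identify a node $C$ with the set of leaves below it. An order of $C$ is *admissible* if it results from a permitted arrangement at each node of the subtree of $C$.

An order tree without fixed nodes is a PQ-tree. Given a family of subsets of a set $U$, the polynomial-time algorithm of Booth and Lueker [4] decides whether some linear order of $U$ makes all of them intervals. If so, it builds a PQ-tree whose admissible orders are exactly these orders.

Fix $r\in V$ and let $U=V\setminus\{r\}$. Reading a tour from $r$ identifies it with a linear order of $U$.

**Lemma 2.3** *In polynomial time we can either determine that no clustered tour exists, or build an order tree with leaf set $U$ whose admissible orders are exactly the clustered tours.*

**Proof:** All requirements can be expressed by conditions of two forms:

(a) a given set is a cyclic interval of the tour;

(b) the three nonempty parts of a given partition $(X,Y,Z)$ of $V$ are cyclic intervals, and occur in this cyclic order.

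Indeed, singleton clusters impose nothing, so let $|V_i|\ge2$. The cluster itself gives a condition (a). It starts at $s$ if and only if (b) holds for $(\{s\},V_i\setminus\{s\},V\setminus V_i)$, and an ending vertex is treated symmetrically. A vertex $s\in V_i$ is one of its two ends if and only if $V_i\setminus\{s\}$ is also a cyclic interval.

Condition (a) says that the set or its complement, whichever misses $r$, is an interval of the order of $U$. In (b), rotate the names so that $r\in Z$, and pick $x\in X$ and $y\in Y$. Then (b) says that $X$, $Y$ and $X\cup Y$ are intervals and that $x$ precedes $y$. We apply [4] to all the interval conditions.

It remains to enforce each precedence. Whether $x$ precedes $y$ depends only on the arrangement at their lowest common ancestor $C$. Suppose that $C$ is free and has a third child, containing a leaf $w$. Then each of the relative orders $xwy$, $xyw$ and $wxy$ occurs in an admissible order. The first implies $w\in X\cup Y$, the second $w\notin X$, and the third $w\notin Y$, a contradiction.

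Hence $C$ has just two arrangements, each the reverse of the other, and the precedence selects one of them. We make $C$ fixed accordingly. If two conditions select opposite arrangements of a node, the instance is infeasible. ■

## 3 Linking walks

In this section we consider a path version of the stacker crane problem in which each task can be performed in several ways. We are given vertices $y,z$ and nonempty lists $M_1,\ldots,M_m$ of walks, called *menus*, with $m\geq 1$. A *linking* is a walk from $y$ to $z$ formed by choosing one walk from each menu, ordering the chosen walks, and joining them by direct arcs. Let $X_i$ be the set of all first and last vertices of walks in $M_i$, and let $X_0=\{y\}$. Throughout the section, $c$ denotes the weights reduced at $y$.

The algorithm works with *pieces*. A piece is a walk on which some menu walks are marked as successive subwalks, and it *serves* their menus. Its *label* is the index $i$ of one of these menus, and both its ends lie in $X_i$. It is *closed* if its ends coincide. For a sequence $S$ of pieces, $c(S)$ is the weight of the walk from $y$ to $z$ that traverses them in order, joined by direct arcs. The empty sequence has weight $c(y,z)=0$.

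The idea is to choose the walks by an exact cycle cover computation, so that their lengths are never multiplied by $\alpha$. Further covers combine the cycles into larger closed pieces, and $\mathcal A$ sees only one vertex of each piece that remains. Every round also produces a sequence leading from $y$ to $z$, and these sequences are merged at the end. Figure 1 gives the details.

---

*Algorithm Link*

**Input**

1. Vertices $y,z$ and menus $M_1,\ldots,M_m$.
2. A fixed integer $h\ge1$.

**returns** *A linking.*

**begin**

**Step 1** (round 1)

On the nodes $0,\ldots,m$ define, for $i\ne j$,
$$w(i,j)=\min_{W\in M_j}\Big(\max_{x\in X_i}c\big(x,\mathrm{first}(W)\big)+c(W)\Big)\quad(j\ge1),\qquad w(i,0)=\max_{x\in X_i}c(x,z).$$
Compute a minimum cycle cover. From each $M_j$ select a walk attaining the minimum for the arc that enters $j$, and let $x_j$ be its first vertex.

Let $S_1$ be the sequence of selected walks along the cycle through $0$, each labeled by its menu.

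On every other cycle choose a *representative* $i$. Join the selected walks of the cycle, in cyclic order, into a closed piece at $x_i$ with label $i$. Let $I_1$ be the set of representatives.

**Step 2** (rounds $j=2,\ldots,h$)

If $I_{j-1}$ is empty, let $S_j$ and $I_j$ be empty. Otherwise compute a minimum cycle cover of $\{0\}\cup I_{j-1}$, where the arcs $(i,i')$, $(0,i)$ and $(i,0)$ weigh $c(x_i,x_{i'})$, $c(y,x_i)$ and $c(x_i,z)$.

Let $S_j$ be the sequence of closed pieces along the cycle through $0$.

On every other cycle choose a representative $i$. Join the pieces of the cycle, in cyclic order, into one closed piece at $x_i$ with label $i$. Let $I_j$ be the set of representatives.

**Step 3**

Apply $\mathcal A$ with weights $c$ to find a path from $y$ to $z$ through the points $x_i$, $i\in I_h$. Let $S_{h+1}$ be the corresponding sequence of closed pieces.

**Step 4**

Find a sequence $S$ of minimum weight that interleaves $S_1,\ldots,S_{h+1}$, preserving the order within each. Shortcut between the marked walks to obtain a linking.

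**Choice of representatives**

In each round, designate two distinct nodes, a first and a second, on every cycle that avoids $0$. Try both taking all the first nodes and taking all the second nodes.

**return** *the shortest linking found in the $2^h$ resulting runs.*

**end** *Link*

Figure 1: Procedure *Link*

---

After each round, every menu is served by exactly one piece, so the output is a linking. Step 4 is a dynamic program whose state records how many pieces have been taken from each sequence, and which sequence supplied the last one. The running time is therefore polynomial for fixed $h$.

For the analysis, fix an arbitrary *reference linking*. Number the menus so that it uses $W_1\in M_1,\ldots,W_m\in M_m$ in this order, and let $W_i$ lead from $u_i$ to $v_i$. Its *skeleton* is the walk $y,u_1,v_1,\ldots,u_m,v_m,z$. Let $e$ be the excess of the skeleton. Under $c$, the skeleton weighs $e$ and the reference linking weighs $e+\sum_i ex(W_i)$. Define
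$$\delta_i=\max_{x\in X_i}\big(l(u_i,x)+l(x,v_i)-l(u_i,v_i)\big),\qquad \delta(I)=\sum_{i\in I}\delta_i .$$
By Lemma 2.2,
$$c(u_i,x)+c(x,v_i)\le c(u_i,v_i)+\delta_i\qquad\text{for all }x\in X_i. \tag{1}$$
Let $I_0=\{1,\ldots,m\}$. In a given run, let $\Delta_j=\delta(I_j)$, and let $J_j$ be the set of labels of the pieces of $S_j$. The sets $J_1,\ldots,J_{h+1}$ are disjoint, and $J_{h+1}=I_h$.

**Lemma 3.1** *In every run,*
$$\sum_{j=1}^{h+1}c(S_j)\le\sum_{i=1}^m ex(W_i)+(\alpha+h+1)e+\sum_{j=0}^{h-1}\Delta_j+\alpha\Delta_h .$$

**Proof:** The walk selected from $M_i$ ends in $X_i$. Hence $S_1$ and the closed pieces of round 1 together weigh no more than the first cover. Each later round adds the weight of its cover, and Step 3 adds the weight of its path.

We compare the first cover with the cycle $0,1,\ldots,m,0$, using $W_j$ in the definition of $w(j-1,j)$. By (1), every $x\in X_i$ and every vertex $q$ satisfy
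$$c(x,q)\le c(x,v_i)+c(v_i,q)\le c(u_i,v_i)+\delta_i+c(v_i,q).$$
So this cycle outweighs the reference linking by at most $\sum_i(c(u_i,v_i)+\delta_i)\le e+\Delta_0$. The first cover therefore weighs at most $\sum_i ex(W_i)+2e+\Delta_0$.

Next let $I\subseteq I_0$. For each $i\in I$, insert $x_i$ between $u_i$ and $v_i$ in the skeleton, and then shortcut. By (1), we get a path from $y$ to $z$ through these points of weight at most $e+\delta(I)$. Thus the cover of round $j\ge2$ weighs at most $e+\Delta_{j-1}$, and the path of Step 3 weighs at most $\alpha(e+\Delta_h)$. Adding the bounds proves the lemma. ■

The next lemma adapts the path merging argument of [6] to pieces whose two ends may differ.

**Lemma 3.2** *In every run, the sequence $S$ of Step 4 satisfies*
$$c(S)\le\sum_{j=1}^{h+1}c(S_j)+(h+1)e+\delta(J_1)+\sum_{j=1}^{h+1}\delta(J_j).$$

**Proof:** It suffices to construct one interleaving with this bound. The *front* of a nonempty sequence is its first remaining piece. While pieces remain, take the sequence whose front has the smallest label. Let $p$ be the smallest label among the other fronts, with $p=\infty$ if there are none. Move to the output the initial segment of the chosen sequence that ends with its *last* piece of label less than $p$.

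If $p=\infty$, we are done. Otherwise all pieces left in the chosen sequence have labels greater than $p$, so the next segment begins with the piece labeled $p$. The output then contains an arc from a piece with some label $i<p$ to the piece labeled $p$. We call this arc a *jump* with interval $[i,p]$.

All other connecting arcs of the output, including the first and the last, are distinct connecting arcs of the sequences $S_j$. So only the jumps have to be paid for. A later jump out of the same sequence starts at a label greater than $p$. Hence the jumps out of any one sequence have disjoint intervals.

Let the piece labeled $i$ lead from $a_i$ to $b_i$, and let $K_{ip}$ be the part of the skeleton from $u_i$ to $v_p$. Routing a jump through $v_i$ and $u_p$ gives
$$c(b_i,a_p)\le c(K_{ip})+\big[c(b_i,v_i)-c(u_i,v_i)\big]+\big[c(u_p,a_p)-c(u_p,v_p)\big].$$
By disjointness, the terms $c(K_{ip})$ add up to at most $e$ for each of the $h+1$ sequences.

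Charge the first bracket to $i$ and the second to $p$. A label receives at most one charge of each kind, and by (1) each charge to $i$ is at most $\delta_i$. If the piece is closed and receives both charges, their sum is
$$c(u_i,a_i)+c(a_i,v_i)-2c(u_i,v_i)\le\delta_i .$$
All pieces outside $S_1$ are closed, and the lemma follows. ■

Put
$$\beta=\alpha+2h+2,\qquad \gamma=2+\max\Big\{1,\frac{\alpha-1}{2^h}\Big\}.$$

**Theorem 3.3** *Let $P$ be the linking returned by Algorithm Link. For every reference linking,*
$$ex(P)\le\sum_{i=1}^m ex(W_i)+\beta e+\gamma\sum_{i=1}^m\delta_i .$$

**Proof:** In round $j$, the two candidates for $I_j$ are disjoint subsets of $I_{j-1}\setminus J_j$. Consider the run that always takes a candidate with the smaller value of $\delta$. In this run,
$$\delta(J_j)+2\Delta_j\le\Delta_{j-1}\qquad(j=1,\ldots,h). \tag{2}$$
By Lemmas 2.2, 3.1 and 3.2, we have $ex(P)\le\sum_i ex(W_i)+\beta e+R$, where
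$$R=\sum_{j=1}^h\big(\Delta_{j-1}+\delta(J_j)\big)+(\alpha+1)\Delta_h+\delta(J_1).$$
By (2), the $j$th term of the sum is at most $2(\Delta_{j-1}-\Delta_j)$, and $\Delta_h\le2^{-h}(\Delta_0-\delta(J_1))$. Therefore
$$
\begin{aligned}
R&\le2\Delta_0+(\alpha-1)\Delta_h+\delta(J_1)\\
&\le2\Delta_0+\frac{\alpha-1}{2^h}\big(\Delta_0-\delta(J_1)\big)+\delta(J_1)\ \le\ \gamma\Delta_0 .
\end{aligned}
$$
■

## 4 Arbitrary clusters

In this section we consider the general problem. We process the order tree from the leaves up. For each node $C$ and each pair $y,z\in C$ we store an admissible order $\sigma$ of $C$, together with the walk $P_C(y,z)=(y,\sigma,z)$. The order $\sigma$ itself need not begin at $y$ or end at $z$, so every pair has an entry. We call these walks the *table* of $C$.

At a free node, the tables of the children serve as menus. The error $\delta_i$ of Theorem 3.3 vanishes when a menu consists of a single walk. We can therefore remove the error of one child by guessing the child and its walk. This is enough to make the remaining errors telescope, as in a decomposition of a tree into longest paths. Figure 2 gives the algorithm.

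---

*Algorithm ArbitraryClusters*

**Input**

1. A complete digraph $G=(V,E)$ with lengths $l$.
2. Clusters $V_1,\ldots,V_k$, with their specified vertices, if any.
3. A fixed integer $h\ge1$.

**returns** *A clustered tour, if one exists.*

**begin**

**Step 1**

Build the order tree of Lemma 2.3, or report infeasibility. For a leaf $v$, the table consists of the walk $(v,v,v)$.

**Step 2**

For each internal node $C$, from the leaves up, and for all $y,z\in C$:

(a) If $C$ is fixed or reversible, find a shortest linking from $y$ to $z$ of the children's tables, among those that take the children in a permitted order.

(b) If $C$ is free, then for each child $H$ and each walk $W$ in its table, apply *Algorithm Link* to $y,z$, the menu $\{W\}$, and the tables of the other children. Keep the shortest linking.

Let $\sigma$ be the concatenation of the orders stored with the walks of this linking. Set $P_C(y,z)=(y,\sigma,z)$.

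**Step 3**

**return** *the shortest tour $T$ of the form $(r,\sigma,r)$, where $\sigma$ is an order stored at the root $U$.*

**end** *ArbitraryClusters*

Figure 2: Procedure *ArbitraryClusters*

---

Step 2(a) amounts to one or two shortest path computations in a layered graph, with one layer for the table of each child. Step 2(b) calls *Algorithm Link* $O(n^5)$ times in all. Every stored order is admissible. The walk $P_C(y,z)$ is a shortcut of the linking from which it was obtained, and hence is no longer.

We now introduce the notation for the analysis. By Lemma 2.3, each node $C$ is visited by a subpath $O_C$ of $OPT$. Let $u_C$ and $v_C$ be its first and last vertices, and let
$$\delta_C=\max_{x\in C}\big(l(u_C,x)+l(x,v_C)-l(u_C,v_C)\big).$$
If $OPT$ visits the children of $C$ in the order $C_1,\ldots,C_m$, let $e_C$ be the excess of the walk $u_{C_1},v_{C_1},\ldots,u_{C_m},v_{C_m}$. This walk leads from $u_C$ to $v_C$, and
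$$ex(O_C)=e_C+\sum_{i=1}^m ex(O_{C_i}). \tag{3}$$

**Lemma 4.1** *Every internal node $C$ satisfies $\delta_C\le e_C+\max_i\delta_{C_i}$.*

**Proof:** Let $x\in C_i$. Insert $x$ between $u_{C_i}$ and $v_{C_i}$ in the walk that defines $e_C$. The excess grows by at most $\delta_{C_i}$, and the new walk can be shortcut to $u_C,x,v_C$. ■

**Lemma 4.2** *Every node $C$ satisfies*
$$ex\big(P_C(u_C,v_C)\big)\le(\beta+\gamma)\,ex(O_C)-\gamma\,\delta_C .$$

**Proof:** We use induction on the height of $C$. At a leaf all terms are zero.

For an internal node, let $W_i=P_{C_i}(u_{C_i},v_{C_i})$. Take as reference the linking from $u_C$ to $v_C$ that uses $W_1,\ldots,W_m$ in this order. Its skeleton has excess $e_C$. Let $C_g$ be a child with the largest value of $\delta$. We claim that
$$ex\big(P_C(u_C,v_C)\big)\le\sum_i ex(W_i)+\beta e_C+\gamma\sum_{i\ne g}\delta_{C_i}. \tag{4}$$

If $C$ is fixed or reversible, the reference linking is a candidate in Step 2(a). Its excess is $\sum_i ex(W_i)+e_C$, so (4) holds.

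If $C$ is free, consider the call in Step 2(b) with $H=C_g$ and $W=W_g$. In this call $X_g=\{u_{C_g},v_{C_g}\}$, so $\delta_g=0$. For $i\neq g$ we have $X_i=C_i$, so $\delta_i=\delta_{C_i}$. Thus (4) follows from Theorem 3.3.

Now apply the induction hypothesis to each $W_i$ in (4). The terms $\gamma\delta_{C_i}$ with $i\ne g$ cancel. Using Lemma 4.1 and then (3), we obtain
$$
\begin{aligned}
ex\big(P_C(u_C,v_C)\big)&\le(\beta+\gamma)\sum_i ex(O_{C_i})+\beta e_C-\gamma\delta_{C_g}\\
&\le(\beta+\gamma)\sum_i ex(O_{C_i})+\beta e_C-\gamma(\delta_C-e_C)\\
&=(\beta+\gamma)\,ex(O_C)-\gamma\delta_C .
\end{aligned}
$$
■

**Theorem 4.3** *For fixed $h\geq 1$, Algorithm ArbitraryClusters runs in polynomial time. If a clustered tour exists, it returns a clustered tour $T$ with*
$$l(T)\le\Big(\alpha+2h+4+\max\Big\{1,\frac{\alpha-1}{2^h}\Big\}\Big)\,OPT .$$

**Proof:** Feasibility and the running time were discussed above. Write $u=u_U$ and $v=v_U$, so that $OPT=l(r,u)+l(u,v)+l(v,r)+ex(O_U)$. One candidate in Step 3 is a shortcut of the closed walk $r,P_U(u,v),r$. By Lemma 4.2,
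$$l(T)\le l(r,u)+l(u,v)+l(v,r)+(\beta+\gamma)\,ex(O_U)\le(\beta+\gamma)\,OPT .$$
■

**Corollary 4.4** *If $\alpha\le15$, then ACTSP has an $(\alpha+11.5)$-approximation algorithm. In particular, it has a $26.5$-approximation algorithm.*

**Proof:** Take $h=2$ in Theorem 4.3, and use Theorem 2.1. ■

**Remark 4.5** The tables cannot be replaced by a single directed path per cluster, chosen by a deterministic rule that sees only that cluster. Suppose a cluster consists of the points $1,\ldots,w$ of a line, and its chosen path has ends $a$ and $b$. Form the next cluster by adding a mirror copy on the right or on the left. The arc joining the two paths has length $2w+1-a-b$ or $a+b-1$, respectively, so one of the two choices makes it at least $w$. After $d$ such doublings of a single point, the path has length at least $d\,2^{d-1}$. The left-to-right order has length $2^d-1$.

**Remark 4.6** Algorithm $\mathcal A$ is used only to find a path through given points whose excess is within a factor $\alpha$ of the minimum. For symmetric lengths, the bound $2\,OPT-l(s,t)$ of [11] supplies such a path with $\alpha=2$. Taking $h=1$ gives the ratio 9 for symmetric lengths, with arbitrary clusters and any mixture of specified vertices.

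## 5 Disjoint clusters

In this section we assume that the clusters are pairwise disjoint. By adding singletons we may assume that they partition $V$, and then $k\ge2$. Since we need only one closed walk, there are no sequences to merge, and the ratio improves. Figure 3 gives the algorithm.

---

*Algorithm DisjointClusters*

**Input**

1. A complete digraph $G=(V,E)$ with lengths $l$.
2. A partition of $V$ into clusters $V_1,\ldots,V_k$, with their specified vertices, if any.
3. A fixed integer $h\ge1$.

**returns** *A clustered tour.*

**begin**

**Step 1**

For each $V_i$ and each permitted pair $(a,b)$ of distinct starting and ending vertices, apply $\mathcal A$, with the weights reduced at $a$, to find a Hamiltonian $a$–$b$ path of $V_i$. Let $M_i$ consist of these paths. For a singleton, let $M_i$ consist of the one-vertex path.

**Step 2**

Perform Steps 1 and 2 of *Algorithm Link* with $l$ in place of $c$ and without node $0$. Stop early if only one closed piece remains.

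**Step 3**

If several pieces remain, apply $\mathcal A$ to find a tour of the points $x_i$, $i\in I_h$, and insert the pieces into it. Shortcut between the marked paths.

**return** *the shortest tour $T$ over the at most $2^h$ choices of representatives.*

**end** *DisjointClusters*

Figure 3: Procedure *DisjointClusters*

---

We use the notation of [11]. Let $A$ be the total length of the arcs of $OPT$ between clusters, and let $L=OPT-A$. Number the clusters in the order of $OPT$. Let $u_i$ and $v_i$ be the first and last vertices of $V_i$ on $OPT$, and put $D=\sum_i l(u_i,v_i)$.

**Theorem 5.1** *On a feasible instance with disjoint clusters, Algorithm DisjointClusters returns a clustered tour $T$ with*
$$l(T)\le(\alpha+h)A+(\alpha+h+1)D+\Big(\alpha+2+\frac{\alpha-2}{2^h}\Big)(L-D).$$

**Proof:** The tour consists of one path from each menu, so it is clustered. Let $W_i\in M_i$ be the path for the pair $(u_i,v_i)$. By Lemma 2.2,
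$$\sum_i l(W_i)\le D+\alpha(L-D).$$

Define $\delta_i$ and $\Delta_j$ as in Section 3. Every vertex of $V_i$ lies on the subpath of $OPT$ from $u_i$ to $v_i$, so $\Delta_0\le L-D$. As in (2), some run satisfies $\Delta_j\le2^{-j}(L-D)$ in every round that it performs. We bound the length in this run.

Each $x\in X_i$ has $l(x,v_i)\le l(u_i,v_i)+\delta_i$. Comparing with the cycle $1,\ldots,k,1$ shows that the first cover weighs at most
$$A+\sum_i l(W_i)+D+\Delta_0\le A+2D+(\alpha+1)(L-D).$$

For any set $I$ of indices, insert $x_i$ between $u_i$ and $v_i$, for each $i\in I$, in the closed walk $u_1,v_1,\ldots,u_k,v_k,u_1$. Shortcutting gives a tour of these points of length at most $A+D+\delta(I)$. Hence round $j\ge2$ adds at most $A+D+2^{1-j}(L-D)$, and Step 3 adds at most $\alpha\big(A+D+2^{-h}(L-D)\big)$. Steps that are skipped add nothing. The sum of these bounds is the stated one. ■

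**Corollary 5.2** *If $\alpha\le18$, then ACTSP with disjoint clusters has an $(\alpha+4)$-approximation algorithm. In particular, it has a 19-approximation algorithm.*

**Proof:** Take $h=3$. All three coefficients in Theorem 5.1 are at most $\alpha+4$, and the nonnegative quantities $A$, $D$ and $L-D$ add up to $OPT$. ■

**Remark 5.3** If the clusters are disjoint and have at most two vertices each, then $L=D$, and $h=1$ gives the ratio $\alpha+2$. The bound of [2] for this case is $\alpha+3$.

## 6 The converse reduction

In this section we show that ACTSP is no easier to approximate than ATSPP. The symmetric reductions in [11] join two copies of the path instance. We use a long chain of copies, closed by one expensive arc.

**Theorem 6.1** *Suppose that ACTSP with disjoint clusters and unspecified end vertices has a $\rho$-approximation algorithm, for a constant $\rho$. Then ATSPP has a $(\rho+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$.*

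**Proof:** Let $(G,l,s,t)$ be an instance of ATSPP with optimal length $\lambda$. By Theorem 2.1 we find a solution of length $B$ with $\lambda\le B\le15\lambda$. We may assume $B>0$.

Let $N$ be a large constant, and take $N^2$ copies of $G$, with terminals $s^i,t^i$. Add an arc of length zero from $t^i$ to $s^{i+1}$ for each $i<N^2$, and a *return arc* of length $NB$ from $t^{N^2}$ to $s^1$. Our instance of ACTSP has the shortest path distances of this digraph as its lengths and the copies as its clusters.

There is a clustered tour of length at most $N^2\lambda+NB$. So the assumed algorithm finds a tour $T$ with
$$l(T)\le\rho(N^2\lambda+NB)\le\rho(N+1)NB .$$
Replace each arc of $T$ by a shortest path of the digraph. The resulting closed walk uses the return arc at most $\rho(N+1)$ times.

A path that leaves a copy and comes back to it must use the return arc. Hence, for at least $N^2-\rho(N+1)$ copies, the closed walk visits all vertices of the copy during a single stay in it. Copy $i$ can be entered only at $s^i$ and left only at $t^i$, so each such stay can be shortcut to a Hamiltonian $s$–$t$ path of $G$. The shortest of these paths has length at most
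$$\frac{\rho\,(N^2+15N)}{N^2-\rho(N+1)}\;\lambda,$$
which is at most $(\rho+\varepsilon)\lambda$ for $N$ large enough. ■

**Remark 6.2** Let $\alpha^*$ be the infimum of the ratios attainable for ATSPP in polynomial time. By Corollaries 4.4 and 5.2 and Theorem 6.1, the corresponding infimum lies in $[\alpha^*,\alpha^*+11.5]$ for arbitrary clusters, and in $[\alpha^*,\alpha^*+4]$ for disjoint clusters. We do not know whether these additive terms can be removed.
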